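\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{obs}[thm]{Observation}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\off}{\mathsf{offset}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\rk}{\mathsf{rank}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}
\title[Objective Improvement on Random Games]{Lower Bounds for Objective Improvement\\ on Random Discounted Payoff Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Objective improvement solves a discounted payoff game by minimising a changing objective function over a fixed system of inequations.
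Experiments on random games suggested that it needs fewer linear programs than strategy improvement unless the outdegree is very small, and that their number levels off as the games grow.
We prove lower bounds that hold with high probability for random games with $n$ vertices, uniformly distributed weights, and a fixed discount factor $\lambda$.

For bounded outdegrees with mean above $2/\lambda$, there is an initial strategy, optimal after a change to the weights at one vertex, that forces polynomially many updates on every variant that solves the first linear program and never increases the objective value afterwards.
For $\lambda=0.9$ and outdegrees uniform between five and ten, the bound is $n^{0.46}$.
For linear outdegree, greedy updates need $\Omega(n)$ linear programs from such a start, and $\Omega(\sqrt n/\log^2 n)$ from a simple start that ignores the weights.
For bounded outdegrees and a uniformly random start, they need $\Omega(\log n/\log\log n)$, provided that ties are broken by vertex number and stalls are resolved by single switches.
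Strategy improvement needs, from every start, only $O(\sqrt{\log n})$ iterations for bounded and $O(\log n)$ for linear outdegree.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In a discounted payoff game, a maximiser and a minimiser push a token through a finite weighted graph and compete over the discounted sum of the weights it passes.
Parity and mean-payoff games reduce to these games~\cite{ZP96}, which links them to verification and synthesis.
The classic ways to solve them are value iteration and strategy improvement.

Dell'Erba, Dumas, and Schewe~\cite{DDS26} have proposed a symmetric alternative, \emph{objective improvement}.
It keeps one inequation for every edge, selects one edge for every vertex, and minimises the total slack of the selected inequations.
It then revises the selection, and repeats this until the slack is zero.
With greedy revisions, it resembles Mangasarian's successive linearisation method for complementarity problems~\cite{Man97}.

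Their evidence for the efficiency of the method comes mainly from random games with discount factor $0.9$ and up to $1000$ vertices.
Objective improvement lost against strategy improvement for outdegree two.
It won for outdegrees from five to ten, and won more clearly when each vertex had edges to a tenth of the game.
The authors observe a plateau in the number of iterations for the second family and suggest that the first may reach one, too.
They ask for bounds for different update rules, naming the average case among others, and whether the approach can become an inner point method.

Lower bounds for related algorithms rest on carefully built games.
This is so for strategy improvement~\cite{Fri11,ZY26}, complementary pivoting~\cite{FJS10}, and symmetric strategy improvement, where the bound of van Dijk, Loho, and Maat~\cite{vDLM24} holds for every improvement rule.
The smoothed lower bounds for Markov decision processes~\cite{CY23} also use a designed graph.
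For deterministic games with random weights, the results we know of are upper bounds: variants of strategy improvement have polynomial smoothed complexity~\cite{LS24,LS26,ACL26}.
With a fixed discount factor, strategy improvement is strongly polynomial on all games~\cite{HMZ13}.
We are not aware of a published lower bound for objective improvement.

We show that no construction is needed to separate the two methods: \emph{almost every game from the two families on which objective improvement won will do, for a suitable initial strategy}.
The following statements hold with high probability, for a fixed discount factor $\lambda$, in the models of Section~\ref{ssec:random}.
A \emph{warm start} is a pair of strategies that is optimal after adding a bonus to the edges that leave one vertex.

\begin{enumerate}
\item Let the outdegrees be bounded, with mean $2\mu>2/\lambda$, and let $\beta=\ln(1/\lambda)/\ln\mu$ and $\varepsilon>0$.
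From some warm start, $n^{(1-\beta)/2-\varepsilon}$ updates are necessary (Theorem~\ref{thm:sparse}).
We only assume that the first linear program is solved and that the objective value does not increase afterwards.
The bound extends to the number of straight steps of an inner point method that does not increase the error (Corollary~\ref{cor:inner}).

\item Let the outdegree be linear in $n$.
Greedy updates, with any treatment of ties, need $\Omega(n)$ linear programs from some warm start (Theorem~\ref{thm:linear}).
They need $\Omega(\sqrt n/\log^2n)$ if every vertex initially selects its first successor with the same owner (Theorem~\ref{thm:oblivious}).

\item Let the outdegrees be bounded, where outdegree two is allowed, and let the initial strategy be uniformly random.
Greedy updates that break ties by vertex number, mixed with single switches, need $\Omega(\log n/\log\log n)$ linear programs.
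If ties favour the current edge, they need $\Omega(\log\log n)$.
In neither case is there a plateau (Theorem~\ref{thm:random}).
\end{enumerate}

For comparison, we show that strategy improvement needs $O(\sqrt{\log n})$ iterations for bounded and $O(\log n)$ for linear outdegree, from every start.
In (1) and (2), objective improvement thus needs exponentially more iterations.

Our main tool is a limit on the effect of one update, which holds on every graph with random weights (Theorem~\ref{thm:speed}).
If there are $m$ edges and the objective value is at most $M$, then an update that does not increase it changes only $O(\sqrt{mM\log n}+\log n)$ decisions.

\subsection*{Organisation of the Paper}
Section~\ref{sec:prelims} fixes the notation, and Section~\ref{sec:outline} explains the obstacle on a small game.
Section~\ref{sec:general} bounds the effect of an update, and Section~\ref{sec:choose} derives the lower bounds.
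We analyse strategy improvement in Section~\ref{sec:si} and discuss what remains open in Section~\ref{sec:discuss}.

\section{Preliminaries}\label{sec:prelims}

A \emph{discounted payoff game} $\G=(V_{\min},V_{\max},E,w,\lambda)$ consists of a directed graph without sinks on $V=V_{\min}\uplus V_{\max}=\{1,\dots,n\}$, weights $w\in\mathbb R^E$, and a discount factor $\lambda\in(0,1)$.
We treat $\lambda$ as a constant, put $L=1/(1-\lambda)$, and write $\|\cdot\|$ for the maximum norm.

For a valuation $x\in\mathbb R^V$, the \emph{return} of an edge $e=(v,u)$ is $q_e(x)=w_e+\lambda x(u)$.
Let $(Bx)(v)$ be the largest return of an edge of $v$ if $v\in V_{\max}$, and the smallest if $v\in V_{\min}$.
The operator $B$ is monotone and a $\lambda$-contraction, and its fixed point is the value $\val_\G$ of the game~\cite{ZP96}.
Hence
\begin{equation}\label{eq:contract}
\|x-\val_\G\|\le L\,\|x-Bx\|\qquad\text{for all }x .
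\end{equation}
In particular, $\|\val_\G\|\le L$ if all weights lie in $[-1,1]$.

Following~\cite{DDS26}, we define for an edge $e$ with source $v$
\[
\off(x,e)=\begin{cases}x(v)-q_e(x)&\text{if }v\in V_{\max},\\ q_e(x)-x(v)&\text{if }v\in V_{\min}.\end{cases}
\]
A \emph{solution} is a valuation without negative offsets, and an edge is \emph{sharp} if its offset is $0$.
A solution is \emph{basic} if the equations of some $n$ sharp edges, a \emph{basis}, determine it.
Two basic solutions are \emph{neighbouring} if they have bases that share $n-1$ edges.

A \emph{joint strategy} $\sigma$ selects an outgoing edge $\sigma(v)$ for every vertex $v$; we also read it as a set of edges.
Its \emph{objective function} is the affine function
\[
f_\sigma(x)=\sum_{v\in V}\off(x,\sigma(v)).
\]
It is \emph{co-optimal} if all of its edges are sharp for $\val_\G$.
For a solution $x$, we have $f_\sigma(x)=0$ if, and only if, $x=\val_\G$ and $\sigma$ is co-optimal.

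The \emph{residual} $z_x(v)$ is the least offset of an edge of $v$.
The \emph{error} of a solution is $\err(x)=\sum_vz_x(v)=\min_\sigma f_\sigma(x)$.
For $z\in\mathbb R_{\ge0}^V$, the game $\G^z$ is obtained by adding $z(v)$ to the weights of all edges of $v$ if $v\in V_{\max}$, and subtracting it if $v\in V_{\min}$.
This lowers all offsets at $v$ by $z(v)$, so the fixed point equations and~\eqref{eq:contract} give the following.

\begin{obs}\label{obs:bonus}
The valuation $\val_{\G^z}$ is the unique solution of $\G$ with residuals $z$.
Moreover, $\|\val_{\G^z}-\val_{\G^{z'}}\|\le L\|z-z'\|$.
\end{obs}

We write $\G[s,b]$ for $\G^z$ when $z(s)=b$ and $z$ is $0$ elsewhere.

\subsection{Objective improvement}

The general algorithm of~\cite{DDS26} may move to any joint strategy whose linear program has a smaller optimum.
This includes jumping to a co-optimal one, so a lower bound has to assume something about the updates.
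We assume that the new objective function is no worse than the old one at the current solution.

\begin{defi}[Descent, Run]\label{def:descent}
A \emph{descent} of length $T$ is a sequence $\sigma_0,x_0,\dots,\sigma_T,x_T$ of joint strategies and solutions with
\[
f_{\sigma_0}(x_0)\ge f_{\sigma_1}(x_0)\ge f_{\sigma_1}(x_1)\ge f_{\sigma_2}(x_1)\ge\dots\ge f_{\sigma_T}(x_T)=0 .
\]
It is a \emph{run} if every $x_t$ is basic and minimises $f_{\sigma_t}$ among all solutions.
The update to $\sigma_{t+1}$ is \emph{greedy} if $f_{\sigma_{t+1}}(x_t)=\err(x_t)$, and a run is greedy if all of its updates are.
\end{defi}

A run of length $T$ solves $T+1$ linear programs.
Descents cover the local and global improvements and the switches to stale edges (edges with equal offset) from~\cite[Sections 5.1--5.3]{DDS26}.
They also cover every way of mixing these with simplex pivots~\cite[Section 5.5]{DDS26}, where we do not charge for the pivots.
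Choosing the next strategy at a neighbouring solution is treated in Corollary~\ref{cor:inner}.
In exact arithmetic, the implementation described in~\cite[Section 6]{DDS26} produces greedy runs.

\subsection{Random games}\label{ssec:random}

Every vertex independently draws its owner by a fair coin, an outdegree, and a uniformly random set of that many successors.
The weights are independent and uniform in $[-1,1]$; rescaling them does not affect the algorithms.
We consider two cases.
\begin{itemize}
\item In a \emph{sparse} random game, the outdegrees follow a fixed distribution on $\{2,\dots,\Delta\}$, whose mean we denote by $2\mu$.
\item In a \emph{dense} random game, all outdegrees are $\lceil\alpha n\rceil$ for a fixed $\alpha\in(0,1)$.
\end{itemize}
These models are our reading of the benchmarks of~\cite{DDS26}, whose generator is not specified in full.
An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ as $n\to\infty$.
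Hidden constants may depend on the fixed parameters.

For sparse games, our proofs draw the targets of the first, second, \dots\ edge of a vertex independently, which permits parallel edges.
Under this sampling, a graph without parallel edges retains at least the fraction $(1-\Delta^2/n)^n=\Omega(1)$ of its probability.
Statements that hold w.h.p.\ therefore carry over.

\section{Outline and Motivating Example}\label{sec:outline}

Let $\lambda=0.9$, and let the maximiser own the vertices $s,v_1,\dots,v_k$.
The only edge of $s$ is a self-loop of weight $0$.
Each $v_i$ has an edge of weight $0$ to $s$ and a self-loop of weight $(1-\lambda)\lambda i$.
Staying at $v_i$ is worth $\lambda i$ and is optimal.
The inequations read
\[
x(s)\ge0,\qquad x(v_i)\ge\lambda x(s),\qquad x(v_i)\ge\lambda i .
\]

Suppose that $v_1,\dots,v_h$ move to $s$ and the other vertices stay.
For a given $\xi=x(s)$, the least value of the objective function is
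\[
(1-\lambda)\xi+\lambda\sum_{i\le h}(i-\xi)^++(1-\lambda)\lambda\sum_{i>h}(\xi-i)^+,
\]
where $r^+=\max\{r,0\}$.
Its only minimum is at $\xi=h$.
The linear program prefers to overvalue $s$, for which it pays once, to admitting an offset at each of the vertices that move there.
At this solution, moving to $s$ looks strictly better than staying for $v_1,\dots,v_{h-1}$.
A greedy update can therefore only correct $v_h$, and a greedy run that starts with $h=k$ has length at least $k$.

Thus, one residual can make many wrong decisions look right.
In a random game, a bonus of order $\lambda^{-j}$ at a vertex attracts about $\mu^j$ vertices.
If $\lambda\mu>1$, this gives strategies that have a small objective value and are far from co-optimal.
The main work is to show that a descent cannot spend its remaining error elsewhere to release many of these vertices at once.

\subsection{Comparison with strategy improvement}

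Strategy improvement evaluates $s$ to $0$ and corrects all $v_i$ in one step.
Table~\ref{tab:results} shows how this difference appears in random games.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|l|l||c|c}
\textbf{games}&\textbf{start}&\textbf{updates}&\textbf{Objective Impr.}&\textbf{Strategy Impr.}\\\hline
\rule{0pt}{1.2em}sparse, $\lambda\mu>1$&warm&any run&$\ge n^{(1-\beta)/2-\varepsilon}$&$O(\sqrt{\log n})$\\
dense&warm&greedy&$\Omega(n)$&$O(\log n)$\\
dense&first own successor&greedy&$\Omega(\sqrt n/\log^2n)$&$O(\log n)$\\
sparse&random&ordered or single&$\Omega(\log n/\log\log n)$&$O(\sqrt{\log n})$
\end{tabular}
\vspace{0.8em}
\caption{Numbers of iterations, w.h.p. The last column holds for every start. Ordered updates are defined in Section~\ref{ssec:randomstart}.}
\label{tab:results}
\end{table}

\section{General Descents}\label{sec:general}

In this section, the graph and the owners are arbitrary and fixed, and $n\ge2$.
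Only the weights are random.

\begin{defi}[Contested Edge]
An edge is \emph{$\eta$-contested} in a game if, at the value of this game, both this edge and some other edge with the same source have offset at most $\eta$.
\end{defi}

For $k=1$, the next lemma is a gap estimate of the kind that is familiar from smoothed analysis~\cite{BV06,LS24,ACL26}.
We need the exponential decay in $k$.

\begin{lem}\label{lem:contested}
Fix $z\in\mathbb R^V_{\ge0}$, $D\subseteq E$, $\eta>0$, and an integer $k\ge1$.
The probability that at least $k$ vertices have an outgoing edge in $D$ that is $\eta$-contested in $\G^z$ is at most
\[
\binom{|D|}{k}(2L\eta)^k\le\Big(\frac{2\ee L\eta|D|}{k}\Big)^k .
\]
\end{lem}

\begin{proof}
Fix a set $F\subseteq D$ of $k$ edges with distinct sources, each of outdegree at least two.
Let $x=\val_{\G^z}$, and let $x'$ be the value of the game obtained from $\G^z$ by deleting $F$.
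Then $x'$ does not depend on the weights of $F$.

Suppose that all edges in $F$ are $\eta$-contested.
Deleting them changes the best return at $x$ by at most $\eta$ for every vertex, so $\|x-x'\|\le L\eta$ by~\eqref{eq:contract}.
In $\G^z$, the offset of each $e\in F$ at $x'$ then has absolute value at most $\eta+(1+\lambda)L\eta=2L\eta$.
Given the weights outside $F$, this confines each $w_e$ with $e\in F$ to an interval of length $4L\eta$.
This has probability at most $(2L\eta)^k$, and we sum over $F$.
\end{proof}

Call two joint strategies $\sigma$ and $\sigma'$ \emph{$M$-linked} if there is a solution $x$ with $f_\sigma(x)\le M$ and $f_{\sigma'}(x)\le M$.
Once the objective value of a descent is at most $M$, all further updates are between $M$-linked strategies.

The solution $x$ may be chosen with full knowledge of the weights, so we cannot apply Lemma~\ref{lem:contested} to its residuals directly.
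We use a covering argument instead: solutions with a small error have few large residuals, and can therefore be approximated by the members of a small set.

\begin{thm}\label{thm:speed}
Fix a non-empty set $D\subseteq E$ and $M>0$, and let $K=\sqrt{|D|M\ln n}+\ln n$.
With probability at least $1-1/n$, the following hold, with constants that depend only on $\lambda$.
\begin{enumerate}
\item All $M$-linked joint strategies $\sigma$ and $\sigma'$ satisfy $|D\cap(\sigma\setminus\sigma')|=O(K)$.
\item If $D=E$ and all outdegrees are at most $\Delta$, then $|\sigma\setminus\sigma'|=O(\Delta K)$ whenever $f_\sigma(x)\le M$ and $f_{\sigma'}(x')\le M$ for neighbouring basic solutions $x$ and $x'$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\eta=\sqrt{M\ln n/|D|}$, so that $\eta|D|=(M/\eta)\ln n\le K$, and let $k=\lceil4\ee^2L^2K\rceil$.
Let $Z$ be the set of vectors in $\mathbb R^V_{\ge0}$ whose entries are multiples of $\eta$ and sum to at most $M$.
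Then $|Z|\le(n+1)^{M/\eta}\le\ee^{2K}$.

For each $z\in Z$, Lemma~\ref{lem:contested} bounds by $\ee^{-k}$ the probability that $k$ vertices have an edge in $D$ that is $2L\eta$-contested in $\G^z$.
The probability that this happens for some $z\in Z$ is at most $\ee^{2K-k}\le\ee^{-K}\le1/n$.
Assume that it happens for none.

Let $x$ be any solution with $\err(x)\le M$.
Rounding its residuals down to multiples of $\eta$ gives a vector $z\in Z$, and $\|x-\val_{\G^z}\|\le L\eta$ by Observation~\ref{obs:bonus}.
An edge with $\off(x,e)\le\eta$ therefore has offset at most $\eta+(1+\lambda)L\eta=2L\eta$ in $\G^z$ at $\val_{\G^z}$.
This shows:
\begin{equation}\label{eq:few}
\text{fewer than $k$ vertices have two edges of offset at most $\eta$ at $x$, one of them in $D$.}
\end{equation}
Moreover, a strategy with $f_\sigma(x)\le M$ selects at most $M/\eta\le2K$ edges of offset above $\eta$.

For (1), let $x$ link $\sigma$ and $\sigma'$, and let $\sigma(v)\in D\setminus\sigma'$.
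Either $v$ is counted in~\eqref{eq:few}, or one of $\sigma(v)$ and $\sigma'(v)$ has offset above $\eta$.
There are at most $k+4K$ such vertices.

For (2), take bases of $x$ and $x'$ that share $n-1$ edges.
By~\eqref{eq:few}, fewer than $k$ vertices have several edges in the first basis.
As it has $n$ edges, at most $(\Delta-1)k$ vertices have none.
Hence all but $\Delta k$ vertices have an edge that is sharp for both $x$ and $x'$.
If $\sigma$ and $\sigma'$ differ at such a vertex, then one of them does not select this edge.
The vertex is then counted in~\eqref{eq:few} for $x$ or for $x'$, or the edge selected instead has offset above $\eta$ at the respective solution.
Thus $|\sigma\setminus\sigma'|\le(\Delta+2)k+4K$.
\end{proof}

\section{Choosing Initial Strategies}\label{sec:choose}

We now turn to the lower bounds.
We first treat warm starts in sparse games, then two starts in dense games, and finally uniformly random starts.

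\subsection{Games with Few Successors}\label{ssec:sparse}

To show that two strategies differ in many places, we use vertices whose edges have no influence on the values of the others.
Fix a constant $\gamma\ge1$.
Let $A$ consist of the last $\lceil n/\ln^\gamma n\rceil$ vertices, and let $U=V\setminus A$.
A \emph{probe} is a maximiser vertex in $A$ that has no predecessor and whose edges all lead into $U$.

The \emph{core} consists of the following data: all owners and outdegrees, the set of probes, and the targets and weights of the edges of all other vertices.
No edge enters a probe.
The core therefore determines the values of all non-probes, both in $\G$ and in $\G[s,b]$.

\begin{lem}\label{lem:probes}
In a sparse random game, conditioned on the core, the targets and weights of the edges of the probes are independent, and uniform in $U$ and $[-1,1]$, respectively.
W.h.p.,
\begin{enumerate}
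\item there are $\Omega(|A|)$ probes,
\item $\Omega(n)$ maximiser vertices in $U$ have no predecessor other than probes, and
\item no vertex has more than $\ln n$ predecessors other than probes.
\end{enumerate}
\end{lem}

\begin{proof}
Redirecting edges of probes within $U$, or changing their weights, does not change the core.
This gives the first claim.

A given vertex has no edge from another vertex with probability at least $(1-1/n)^{\Delta n}=\Omega(1)$.
The expected number of probes is thus $\Omega(|A|)$, and that of maximiser vertices in $U$ without any predecessor is $\Omega(n)$.
Redrawing the owner and edges of one vertex changes these numbers by at most $2\Delta+1$.
By the bounded differences inequality~\cite{McD89}, they are w.h.p.\ within $n^{2/3}$ of their expectations.
Finally, some vertex has $k$ or more incoming edges with probability at most $n(\ee\Delta/k)^k$, which is $o(1)$ for $k=\lceil\ln n\rceil$.
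\end{proof}

For disjoint sets $X,Y\subseteq U$, we call a probe \emph{$(X,Y)$-split} if its first edge leads into $X$ and has weight below $-\frac12$, while its other edges lead into $Y$ and have weights above $\frac12$.
Comparing returns gives the following.

\begin{obs}\label{obs:split}
If $\val_\G$ maps $X\cup Y$ into an interval of length $1$, then no co-optimal strategy of $\G$ selects the first edge of an $(X,Y)$-split probe.
\end{obs}

Next, we describe the effect of a bonus at a maximiser vertex $s$.
Let $\rk_s(v)\in\mathbb N\cup\{\infty\}$ be the least number of moves within which the maximiser can force a visit to $s$ from $v$.
Thus $\rk_s(s)=0$.
Any other vertex has rank one more than the least rank of a successor if it belongs to the maximiser, and one more than the largest if it belongs to the minimiser.

\begin{lem}\label{lem:rank}
Let $b\ge L$ and $y=\val_{\G[s,b]}$.
Then $y(s)\ge b-L$, and $|y(v)-\lambda^{\rk_s(v)}y(s)|\le L$ for all $v$, where $\lambda^\infty=0$.
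\end{lem}

\begin{proof}
All weights are at least $-1$, so $y\ge-L$ and $y(s)\ge b-1-\lambda L=b-L\ge0$.
Let $h(v)=\lambda^{\rk_s(v)}y(s)$.
Then $h(s)=y(s)$, and at every $v\ne s$ the valuation $h$ satisfies the fixed point equation with all weights replaced by $0$.
Hence $\|y-h\|\le1+\lambda\|y-h\|$.
\end{proof}

\begin{lem}\label{lem:growth}
Let $1<\nu<\mu$ and $j=\lceil\log_\nu n\rceil$.
W.h.p., there is a maximiser vertex $s\in U$ such that $\rk_s(v)\le j$ for at least $n/(2\ln^2n)$ vertices $v\in U$.
\end{lem}

\begin{proof}
We first reveal the owners and the outdegrees $d_v$.
W.h.p., the outdegrees in $W=U\cap V_{\max}$ sum to $(\mu+o(1))n$.
Let $S_0$ consist of $\lceil\ln n\rceil$ vertices of $W$.
Let $S_{i+1}$ consist of the vertices of $W\setminus(S_0\cup\dots\cup S_i)$ that have an edge into $S_i$.

Suppose that $S_0,\dots,S_i$ are known and contain at most $n/\ln n$ vertices together.
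All we know about the edges of a remaining vertex $v\in W$ is that they avoid $S_0,\dots,S_{i-1}$.
These vertices therefore join $S_{i+1}$ independently, each with probability at least $(1-o(1))d_v|S_i|/n$.
The expected size of $S_{i+1}$ is at least $(\mu-o(1))|S_i|$.
By Chernoff's bound, $|S_{i+1}|\ge\nu|S_i|$ fails with probability $\ee^{-\Omega(|S_i|)}$, which is $n^{-\Omega(1)}$ as long as it has not failed before.

As $\nu^j\ge n$, the sets $S_0,\dots,S_j$ w.h.p.\ contain more than $n/\ln n$ vertices together.
Each of them has a path of length at most $j$ through maximiser vertices to $S_0$.
We take for $s$ the most frequent endpoint.
\end{proof}

\begin{thm}\label{thm:sparse}
Let $\lambda\mu>1$, $\beta=\ln(1/\lambda)/\ln\mu$, $\varepsilon>0$, and $b=n^{\beta+\varepsilon}$.
W.h.p., a sparse random game $\G$ has a maximiser vertex $s$ with the following property.
If $\sigma_0$ is co-optimal for $\G[s,b]$, then every descent in $\G$ from $\sigma_0$ with $f_{\sigma_0}(x_0)\le2b$ has length at least
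\[
n^{(1-\beta)/2-\varepsilon}.
\]
This includes every descent in which $x_0$ minimises $f_{\sigma_0}$, and thus every run from $\sigma_0$.
\end{thm}

\begin{proof}
Let $I=\lceil2L\rceil$ and $\gamma=I+4$.
Choose $\nu<\mu$ so close to $\mu$ that $\lambda^jb\to\infty$ for $j=\lceil\log_\nu n\rceil$.
The conclusions of Lemmas~\ref{lem:probes} and~\ref{lem:growth} depend only on the core.
We fix a core that satisfies them, and a vertex $s$ as in Lemma~\ref{lem:growth}.
By Observation~\ref{obs:bonus}, $y=\val_{\G[s,b]}$ is a solution of $\G$ with $f_{\sigma_0}(y)=b$.
This justifies the last sentence of the theorem.

Some rank $r\le j$ is taken by $\Omega(n/\ln^3n)$ non-probes.
Every vertex of rank $i+1$ has a successor of rank $i$.
By Lemma~\ref{lem:probes}(3), the number of non-probes of a given rank therefore drops by a factor of at most $\ln n$ when the rank drops by one.
Hence $r\ge I$ for large $n$, and each of the ranks $r-I,\dots,r$ is taken by $\Omega(n/\ln^{I+3}n)$ vertices.
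By the choice of $\gamma$, this remains true if we only count vertices in $U$.

Divide $[-L,L]$ into $I$ intervals of length at most $1$.
For each of the $I+1$ ranks, pick an interval that contains $\val_\G(u)$ for the largest number of vertices $u\in U$ of this rank.
Two ranks $i<i'$ pick the same interval.
We obtain sets $X,Y\subseteq U$ of size $n^{1-o(1)}$, of ranks $i$ and $i'$ respectively, to which Observation~\ref{obs:split} applies.

For $u\in X$ and $u'\in Y$, Lemma~\ref{lem:rank} gives
\[
y(u)-y(u')\ge(1-\lambda)\lambda^j(b-L)-2L,
\]
which exceeds $2/\lambda$ for large $n$.
Thus $\sigma_0$ selects the first edge of every $(X,Y)$-split probe, while no co-optimal strategy of $\G$ does.
The sets $X$ and $Y$ depend only on the core.
The probes are therefore split independently, each with probability $n^{-o(1)}$, and w.h.p.\ $n^{1-o(1)}$ of them are.
So w.h.p.\ $\sigma_0$ differs from every co-optimal strategy at $n^{1-o(1)}$ vertices.

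Now apply Theorem~\ref{thm:speed}, without conditioning on the core, with $D=E$ and $M=4b$.
W.h.p., every update of the descent changes $O(\sqrt{nb\log n})$ decisions.
Its length is therefore at least $n^{(1-\beta-\varepsilon)/2-o(1)}$.
\end{proof}

For $\lambda=0.9$ and outdegrees uniform in $\{5,\dots,10\}$, we have $\mu=3.75$ and $\beta<0.0798$, which gives the bound $n^{0.46}$.

The same proof covers two further ideas from~\cite{DDS26}: choosing the next strategy at a neighbouring solution, and moving through the interior.
For the latter we count straight segments, as Allamigeon, Benchimol, Gaubert, and Joswig~\cite{ABGJ18} do for linear programming.

\begin{cor}\label{cor:inner}
In the setting of Theorem~\ref{thm:sparse}, let $x_0$ be a solution with $f_{\sigma_0}(x_0)\le2b$.
The same lower bound holds w.h.p.\ for
\begin{enumerate}
\item the number of updates, if an update may also replace $(\sigma,x)$ by any $(\sigma',x')$ such that $x$ and $x'$ are neighbouring basic solutions and $f_{\sigma'}(x')\le f_\sigma(x)$; and
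\item the number of segments of any polygonal path of solutions from $x_0$ to $\val_\G$ along which the error is at most $2b$.
\end{enumerate}
\end{cor}

\begin{proof}
For (1), use Theorem~\ref{thm:speed}(2) for the new updates.
For (2), let the path have corners $x_0,\dots,x_T$.
For $1\le t\le T$, let $\sigma_t$ attain the error at the midpoint of $x_{t-1}$ and $x_t$, and let $\sigma_{T+1}$ be co-optimal.
As $f_{\sigma_t}$ is affine and non-negative on solutions, it is at most $4b$ at both $x_{t-1}$ and $x_t$.
Hence $\sigma_t$ and $\sigma_{t+1}$ are $4b$-linked by $x_t$ for $0\le t\le T$, and we conclude as before.
\end{proof}

For the class of descents in Theorem~\ref{thm:sparse}, the exponent is optimal up to an additive $\beta$.
In the example above, it cannot be raised beyond $0.54$.

\begin{prop}\label{prop:tight}
In the setting of Theorem~\ref{thm:sparse}, there is w.h.p.\ a descent from $\sigma_0$ with $f_{\sigma_0}(x_0)\le2b$ and length $O(\sqrt{nb})$.
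\end{prop}

\begin{proof}
Let $T=\lceil C\sqrt{nb}\rceil$ for a large constant $C$, and let $\delta=b/T$, $b_t=b-t\delta$, and $y_c=\val_{\G[s,c]}$.
Let $\sigma_t$ be co-optimal for $\G[s,b_t]$.
By Lemma~\ref{lem:contested} and a union bound over $s$ and $t$, w.h.p.\ only $O(n\delta)$ vertices have a $2L\delta$-contested edge in $\G[s,b_t]$.

Let $c\in[0,b]$ with $|c-b_t|\le\delta$, so that $\|y_c-y_{b_t}\|\le L\delta$.
At $y_c$, the edge selected by $\sigma_t$ is within $2L\delta$ of the best return at these $O(n\delta)$ vertices, and it is the best edge at all others.
Thus $f_{\sigma_t}(y_c)\le c+O(n\delta^2)\le2b$ if $C$ is large enough.

For $t<T$, the difference $f_{\sigma_t}-f_{\sigma_{t+1}}$ is non-positive at $y_{b_t}$ and non-negative at $y_{b_{t+1}}$.
It therefore vanishes at some $y_c$ with $b_{t+1}\le c\le b_t$.
Raising the value of a probe preserves solutions and adds the same amount to all objective functions.
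In this way we turn $y_c$ into a solution $x_t$ with $f_{\sigma_t}(x_t)=f_{\sigma_{t+1}}(x_t)=2b$.
With $x_T=\val_\G$, this is a descent.
\end{proof}

\subsection{Games with Many Successors}\label{ssec:dense}

Dense games fall apart into two one-player games.
In this subsection, let $\delta=n^{-1/3}$, and call an edge \emph{internal} if both of its ends have the same owner.

\begin{lem}\label{lem:dense}
W.h.p., a dense random game has the following properties.
\begin{enumerate}
\item For all $v,v'\in V$, there is a path $v\to u\to v'$ with $u\in V_{\max}$ and both weights at least $1-\delta$, and one with $u\in V_{\min}$ and both weights at most $-1+\delta$.
\item If no internal edge has a negative offset at $x$, then $x\ge(1-\delta)L$ on $V_{\max}$, $x\le-(1-\delta)L$ on $V_{\min}$, and all other edges have a positive offset.
\end{enumerate}
\end{lem}

\begin{proof}
Given the successors of $v$, each successor $u\notin\{v,v'\}$ provides a path of the required kind independently with probability at least $\alpha\delta^2/8$.
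So (1) fails for a given pair with probability $\ee^{-\Omega(n^{1/3})}$.

For (2), the least value $\xi$ of $x$ on $V_{\max}$ satisfies $\xi\ge1-\delta+\lambda\xi$ by (1), and $V_{\min}$ is symmetric.
An edge that is not internal then has offset at least $(1+\lambda)(1-\delta)L-1$, which is positive for large $n$.
\end{proof}

Our first start is chosen without looking at the weights.

\begin{thm}\label{thm:oblivious}
In a dense random game, let $\sigma_0$ move from every vertex to its lowest-numbered successor with the same owner.
W.h.p., every greedy run from $\sigma_0$ has length $\Omega(\sqrt n/\log^2n)$.
The same holds for every descent from $\sigma_0$ in which $x_0$ is basic and minimises $f_{\sigma_0}$ and the first update is greedy.
\end{thm}

\begin{proof}
Let $S$ consist of the $\lceil(3/\alpha)\ln n\rceil$ lowest-numbered maximiser vertices.
A vertex has no successor in $S$ with probability at most $(1-\alpha)^{|S|}\le n^{-3}$.
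So w.h.p.\ $\sigma_0$ leads from every maximiser vertex into $S$, and likewise for the minimiser.
We assume this and Lemma~\ref{lem:dense}, so that only internal edges can be sharp.
Write $x=x_0$.

\emph{The error of $x$ is $O(\log^2n)$.}
By symmetry, it suffices to consider $V_{\max}$.
A vertex $v\in V_{\max}\setminus S$ has residual $0$: no edge of $\sigma_0$ enters it, so otherwise we could decrease $f_{\sigma_0}$ by lowering $x(v)$.
Let $\xi$ be the largest value of $x$ on $V_{\max}$.
By Lemma~\ref{lem:dense}(1), all values on $V_{\max}$ lie in $[\lambda^2\xi,\xi]$, and the residuals in $S$ are at most $\xi$.
It remains to show that $\xi\le C|S|$ for a large constant $C$.

Assume otherwise.
Following sharp edges from a vertex $v\in V_{\max}$ leads into $S$, since an infinite sharp path would imply $x(v)\le L$.
Thus $|x(v)-\lambda^ix(u)|\le L$ for some $u\in S$ and $i\in\mathbb N$.
With $\ell(v)=\log_\lambda x(v)$, we get $\ell(v)=\ell(u)+i+O(1/\xi)$.
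Similarly, $\ell(v)=\ell(v')+1+O(1/\xi)$ for every sharp edge $(v,v')$ in $V_{\max}$.

Choose a real number $\rho$ such that $\ell(u)+\rho$ has distance at least $1/(2|S|)$ from the integers for all $u\in S$.
If $C$ is large enough, then $\lfloor\ell(v)+\rho\rfloor=\lfloor\ell(v')+\rho\rfloor+1$ for all these sharp edges.
Let $h(v)=\lambda^{\lfloor\ell(v)+\rho\rfloor}$ on $V_{\max}$ and $h=0$ on $V_{\min}$.
Then $h\ne0$, and every edge that is sharp for $x$ is also sharp for $x+h$.
This contradicts that $x$ is basic.

\emph{Almost all maximiser vertices have a sharp edge into $S$.}
Let $N$ be the set of vertices in $V_{\max}\setminus S$ that have none.
Let $g$ be $1$ on $S$, $\lambda^2$ on $N$, $\lambda$ on the rest of $V_{\max}$, and $0$ on $V_{\min}$.
Every sharp edge $(v,u)$ in $V_{\max}$ satisfies $g(v)\ge\lambda g(u)$, so $x+cg$ is a solution for small $c>0$.
The optimality of $x$ gives
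\[
0\le\sum_{v\in V_{\max}}(g(v)-\lambda)=(1-\lambda)|S|-(\lambda-\lambda^2)|N|,
\]
and hence $|N|\le|S|/\lambda$.

\emph{Conclusion.}
Let $D$ be the set of edges from $V_{\max}$ into $S$.
It does not depend on the weights, and $|D|=O(n\log n)$.
We have shown that some joint strategy $\sigma'$ with $f_{\sigma'}(x)=\err(x)$ contains $|V_{\max}|-O(\log n)$ edges of $D$, which is w.h.p.\ $\Omega(n)$.

An edge of $D$ that is sharp for $\val_\G$ has weight at least $(1-\delta)L-\lambda L=1-\delta L$.
By Markov's inequality, w.h.p.\ only $o(n)$ edges of $D$ have such a weight, so $|D\cap\sigma_T|=o(n)$.

As the first update is greedy, consecutive members of $\sigma',\sigma_1,\dots,\sigma_T$ are $M$-linked for a fixed $M=O(\log^2n)$.
By Theorem~\ref{thm:speed}, each of these $T$ steps removes only $O(\sqrt n\log^2n)$ edges of $D$.
\end{proof}

From a warm start, a dense game behaves like the example of Section~\ref{sec:outline}, and we can follow the run step by step.

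\begin{thm}\label{thm:linear}
In a dense random game $\G$, let $s$ be the first maximiser vertex without a self-loop, and let $\sigma_0$ be co-optimal for $\G[s,5/\lambda]$.
W.h.p., every greedy run in $\G$ from $\sigma_0$ has length $\Omega(n)$.
\end{thm}

\begin{proof}
W.h.p., $s$ exists and Lemma~\ref{lem:dense} applies.
Let $Q$ be the set of predecessors of $s$ in $V_{\max}$.
For $v\in V_{\max}$, let
\[
a_v=\max\{w_{(v,u)}+\lambda w_{(u,s)}\mid u\in Q,\ (v,u)\in E\}=1+\lambda-O(\delta).
\]
Almost surely, the maximum is attained at a single vertex $u=\pi(v)$, and we have $w_{(\pi(v),s)}=1-O(\delta)$.
For $v\in Q$, define the \emph{threshold}
\[
\theta_v=\frac{a_v-w_{(v,s)}}{\lambda-\lambda^2}=L+(1-w_{(v,s)})\frac L\lambda-O(\delta).
\]
The thresholds are almost surely distinct.
We list $Q$ as $v_1,v_2,\dots$ by decreasing threshold.
Let $\xi_0=L+L/\lambda$, and let $N$ be the number of thresholds above $\xi_0$.
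All $v\in Q$ with $w_{(v,s)}\le-\frac12$ count, so $N=\Omega(n)$ w.h.p.
The vertices $\pi(v)$ have thresholds $L+O(\delta)<\xi_0$.

\emph{A family of solutions.}
For $\xi\ge\xi_0$, let $y_\xi$ agree with $\val_\G$ on $V_{\min}$, let $y_\xi(s)=\xi$, and let
\[
y_\xi(v)=\begin{cases}\max\{w_{(v,s)}+\lambda\xi,\ a_v+\lambda^2\xi\}&\text{if }v\in Q,\\ a_v+\lambda^2\xi&\text{for all other }v\in V_{\max}\setminus\{s\}.\end{cases}
\]
The first term of the maximum is the larger one exactly when $\xi>\theta_v$.

For $v\in V_{\max}$, the edge to $\pi(v)$ has return $a_v+\lambda^2\xi$.
We claim that any edge to $u\notin\{s,\pi(v)\}$ has a smaller return.
If $u\in Q$ and $y_\xi(u)=w_{(u,s)}+\lambda\xi$, this follows from the choice of $\pi(v)$.
If $u\in V_{\min}$, the return is at most $1$.
Otherwise, it is at most $1+\lambda+\lambda^2+\lambda^3\xi$, which falls short by at least $\lambda^2((1-\lambda)\xi-1)-O(\delta)\ge\lambda-O(\delta)$.

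With Lemma~\ref{lem:dense}(2), it follows that $y_\xi$ is a solution whose only non-zero residual is $(1-\lambda^2)\xi-a_s>0$, at $s$.

Say that a joint strategy has \emph{type $i$} if it moves from $v_{i+1},v_{i+2},\dots$ to $s$, moves from every other $v\in V_{\max}$ to $\pi(v)$, and selects edges that are sharp for $\val_\G$ on $V_{\min}$.
The residual $5/\lambda$ corresponds to some $\xi\ge L+\frac52L/\lambda-O(\delta)$, which exceeds all thresholds.
By Observation~\ref{obs:bonus}, $\sigma_0$ has type $0$.

\emph{One iteration.}
Let $\kappa=\lfloor1/\lambda\rfloor+2$, and let $\sigma$ have type $i\le N-\kappa$.
Let $x$ be any solution and $\xi=x(s)$.
The inequations along $v\to\pi(v)\to s$ give $x(v)\ge a_v+\lambda^2\xi$.
Hence
\begin{align*}
\off(x,(v,s))&\ge(\lambda-\lambda^2)(\theta_v-\xi)^+\qquad\text{for }v\in Q,\\
\off(x,(s,\pi(s)))&=(1-\lambda^2)\xi-a_s-\lambda\,\off(x,(\pi(s),s)).
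\end{align*}
The edge $(\pi(s),s)$ belongs to $\sigma$.
Its offset thus has the positive net coefficient $1-\lambda$ in $f_\sigma$, and we obtain
\[
f_\sigma(x)\ge\varphi(\xi):=(1-\lambda^2)\xi-a_s+(\lambda-\lambda^2)\sum_{j>i,\ v_j\ne\pi(s)}(\theta_{v_j}-\xi)^+ .
\]
Equality holds exactly when the edges $(v_j,s)$ in this sum meet their lower bounds and all other edges of $\sigma$, except the one of $s$, are sharp.
For $\xi_0\le\xi\le\theta_{v_{i+1}}$, this is the case if, and only if, $x=y_\xi$.

The function $\varphi$ is strictly increasing above $\theta_{v_{i+1}}$.
It is strictly decreasing below $\theta_{v_{i+\kappa}}$, because $\kappa(\lambda-\lambda^2)>1-\lambda^2$.
As $\theta_{v_{i+\kappa}}>\xi_0$, every minimiser of $f_\sigma$ is some $y_\xi$ with $\theta_{v_{i+\kappa}}\le\xi\le\theta_{v_{i+1}}$.
The run does not stop there, and every greedy update yields a strategy of type at most $i+\kappa$.
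The run therefore has length at least $\lfloor N/\kappa\rfloor$.
\end{proof}

\subsection{Random Initial Strategies}\label{ssec:randomstart}

We return to sparse games, without any condition on $\lambda\mu$.
Every vertex now selects its initial edge independently and uniformly at random.
The objective value is then too large for Theorem~\ref{thm:speed} to help, and our argument depends on how ties are broken.

A greedy update is \emph{ordered} if every vertex selects, among its edges of least offset, one with the lowest-numbered target.
It is \emph{conservative} if every vertex whose current edge has least offset keeps it.
Both kinds can stall.
We therefore also allow \emph{single switches}, which change the edge of one vertex, as suggested for this purpose in~\cite[Section 5]{DDS26}.

\begin{thm}\label{thm:random}
For a sparse random game and a uniformly random $\sigma_0$, the following hold w.h.p.
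\begin{enumerate}
\item Every run from $\sigma_0$ that uses only ordered updates and single switches has length $\Omega(\log n/\log\log n)$.
\item Every run from $\sigma_0$ that uses only conservative updates and single switches has length $\Omega(\log\log n)$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\gamma=1$ and $k=\lfloor\ln n/(3\ln\ln n)\rfloor$, and fix a core as in Lemma~\ref{lem:probes}.
Among the vertices from part (2) of that lemma, $\Omega(n)$ have their values in a common interval of length $1$.
Let $X$ be the lower-numbered half of them and $Y$ the other half.

Call a probe \emph{good} if it is $(X,Y)$-split and $\sigma_0$ selects its first edge.
W.h.p., the number of good probes is $g=\Theta(n/\ln n)$.
Reveal everything except the targets of their first edges, which are independent and uniform in $X$.
The other probes have edges to only $o(n)$ vertices.
Let $X'$ consist of the remaining $\Omega(n)$ vertices of $X$.

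For large $n$, a given vertex of $X'$ receives at least $k$ of the first edges with probability at least
\[
\binom gk|X|^{-k}\Big(1-\frac1{|X|}\Big)^{g}\ge\frac12\Big(\frac{g}{k|X|}\Big)^k\ge\frac12(\ln n)^{-2k}\ge\frac12n^{-2/3}.
\]
When balls are thrown independently into bins, the loads are negatively associated~\cite{DR98}.
The probability that all vertices of $X'$ receive fewer than $k$ edges is thus at most $(1-\frac12n^{-2/3})^{|X'|}=o(1)$.
So w.h.p.\ there is a vertex $s\in X$ whose set $Q$ of predecessors consists of at least $k$ good probes.

Let $H_t\subseteq Q$ be the set of vertices that move to $s$ under $\sigma_t$.
Then $H_0=Q$, and $H_T=\emptyset$ by Observation~\ref{obs:split}.
Let $P_t\subseteq Q$ be the set of vertices whose edge to $s$ is sharp for $x_t$.
Raising $x_t(s)$ by a small $c>0$, and $x_t$ on $P_t$ by $\lambda c$, gives a solution.
It changes $f_{\sigma_t}$ by $c(1+\lambda|P_t|-\lambda|H_t|)$.
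As $x_t$ is optimal,
\[
|P_t|\ge|H_t|-1/\lambda .
\]
The vertices of $Q$ have no predecessors, so optimality also implies that their residuals are $0$.

For $v\in Q$, the vertex $s$ has a lower number than all other successors.
An ordered update therefore gives $H_{t+1}=P_t$.
A single switch removes at most $1\le1/\lambda$ vertices from $H_t$.
This shows $T\ge\lambda k$ in case (1).

A conservative update gives $H_{t+1}\supseteq H_t\cap P_t$.
In case (2), we thus have $|Q\setminus H_{t+1}|\le2|Q\setminus H_t|+1/\lambda$ for all $t$, and hence $2^T\ge\lambda k$.
\end{proof}

\section{Evaluation of Strategy Improvement}\label{sec:si}

We compare against the algorithm used in the experiments of~\cite{DDS26}.
Given a maximiser strategy $\tau_t$, it computes by one linear program the value $x_t$ of the game in which the maximiser must follow $\tau_t$.
The next strategy $\tau_{t+1}$ selects, at every maximiser vertex, an edge with the largest return at $x_t$.
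The algorithm stops once its strategy is optimal.

The logarithmic bound below combines the usual contraction argument (see, e.g.,~\cite{HMZ13}) with a gap estimate.
The comparison with Theorem~\ref{thm:random}(1) requires the sharper bound.

\begin{prop}\label{prop:si}
W.h.p., strategy improvement terminates from every initial strategy within $O(\log n)$ iterations on a dense random game, and within $O(\sqrt{\log n})$ iterations on a sparse random game.
\end{prop}

\begin{proof}
Let $B_\tau$ be the operator $B$ with the maximiser restricted to $\tau$.
Then $B_{\tau_{t+1}}x_t=Bx_t\ge x_t$, and iterating $B_{\tau_{t+1}}$ gives $x_{t+1}\ge Bx_t$.
The deficit $d_t=\val_\G-x_t$ therefore satisfies $0\le d_t\le2L\lambda^t$.

Let $v\in V_{\max}$, let $e=\tau_{t+1}(v)$, and let $e^*=(v,u^*)$ be sharp for $\val_\G$.
Then
\begin{equation}\label{eq:si}
q_e(\val_\G)\ge q_e(x_{t+1})=x_{t+1}(v)\ge q_{e^*}(x_t)=\val_\G(v)-\lambda d_t(u^*).
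\end{equation}
So if $\|d_t\|\le\eta$ and $v$ has no $\eta$-contested edge, then $e=e^*$.
By Lemma~\ref{lem:contested}, w.h.p.\ no edge is $n^{-3}$-contested.
Hence $\tau_{t+1}$ is optimal as soon as $\|d_t\|\le n^{-3}$, which takes $O(\log n)$ iterations.

For sparse games, let $g=\sqrt{\ln n}$, $\eta=\ee^{-g}$, and $\ell=\lceil3\ln n/\ln(1/\lambda)\rceil$.
Call a vertex \emph{critical} if it has an $\eta$-contested edge.
Given the graph, a set of at most $\ell$ vertices contains $k$ or more critical ones with probability at most $(2L\eta\Delta\ell)^k\le\ee^{-gk/2}$, by Lemma~\ref{lem:contested} and for large $n$.

There are at most $n\Delta^\ell=n^{O(1)}$ simple paths with at most $\ell$ vertices.
So w.h.p.\ each of them contains $O(g)$ critical vertices.
The expected number of simple cycles of length $i$ is at most $\Delta^i$.
With $c=4\ln(2\Delta)$, a cycle of length $i\le\ell$ contains more than $ci/g$ critical vertices with probability at most $\ee^{-g/4}(2\Delta)^{-i}$.
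So w.h.p.\ no such cycle does.
A walk with $\ell$ vertices decomposes into a simple path and simple cycles.
It therefore visits critical vertices at most $p=O(g)+c\ell/g=O(g)$ times.

Choose $t_0=O(g)$ with $2L\lambda^{t_0}\le\eta$, and let $t>t_0$.
Every vertex $v$ has a successor $u$ such that
\[
d_t(v)\le\lambda d_t(u),\qquad\text{or $v$ is critical and}\quad d_t(v)\le\lambda d_{t-1}(u).
\]
For $v\in V_{\min}$, take a best successor at $x_t$.
For a non-critical $v\in V_{\max}$, take the target of $\tau_t(v)=e^*$.
For a critical $v\in V_{\max}$, use~\eqref{eq:si}.

Starting with $t=t_0+p+1$, we apply this $\ell$ times.
The index drops at most $p$ times, so it stays above $t_0$.
We obtain $\|d_t\|\le\lambda^\ell\eta\le n^{-3}$.
\end{proof}

\section{Discussion}\label{sec:discuss}

The advantage of objective improvement in the experiments of~\cite{DDS26} cannot be turned into a guarantee that holds for all initial strategies, not even on typical games.
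On the two families where it was observed, almost every game has a start from which greedy objective improvement needs polynomially many linear programs, while strategy improvement needs at most logarithmically many.
For the sparse family, no choice of updates that keeps the objective value from increasing avoids this.
The reason lies in the objective function, which charges an overvalued vertex once, however many decisions it distorts.

Our results have limits.
They are asymptotic, so they do not contradict measurements on games with $1000$ vertices, and they count updates rather than running time.
The polynomial bounds use particular initial strategies.
For a uniformly random start, we separate the two methods only for ordered updates.
For conservative updates we only exclude a plateau, and Theorem~\ref{thm:random} does not cover implementations that leave a stall by switching many stale edges at once.

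A first open question is thus the true number of iterations from a random start.
In particular, our bounds do not explain the almost linear growth reported for outdegree two, where $\lambda\mu<1$.

A second question concerns runs on sparse games.
The short descent of Proposition~\ref{prop:tight} deliberately keeps its objective value high, which a run cannot do.
Theorem~\ref{thm:linear} suggests that greedy runs from a warm start may need $n^{1-\beta-o(1)}$ linear programs, but we have not proved this.

\begin{thebibliography}{ABGJ18}

\bibitem[ABGJ18]{ABGJ18}
X.~Allamigeon, P.~Benchimol, S.~Gaubert, and M.~Joswig.
Log-barrier interior point methods are not strongly polynomial.
\emph{SIAM Journal on Applied Algebra and Geometry}, 2(1), 2018.

\bibitem[ACL26]{ACL26}
A.~Asadi, K.~Chatterjee, and R.~Luo.
Algorithms with smoothed polynomial-time complexity for deterministic discounted-sum and mean-payoff games.
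arXiv:2610.14150, 2026.

\bibitem[BV06]{BV06}
R.~Beier and B.~V\"ocking.
Typical properties of winners and losers in discrete optimization.
\emph{SIAM Journal on Computing}, 35(4), 2006.

\bibitem[CY23]{CY23}
M.~Christ and M.~Yannakakis.
The smoothed complexity of policy iteration for Markov decision processes.
In \emph{STOC}, 2023.

\bibitem[DDS26]{DDS26}
D.~Dell'Erba, A.~Dumas, and S.~Schewe.
An objective improvement approach to solving discounted payoff games.
\emph{Logical Methods in Computer Science}, 22(1:17), 2026. arXiv:2404.04124.

\bibitem[DR98]{DR98}
D.~Dubhashi and D.~Ranjan.
Balls and bins: A study in negative dependence.
\emph{Random Structures \& Algorithms}, 13(2), 1998.

\bibitem[FJS10]{FJS10}
J.~Fearnley, M.~Jurdzi\'nski, and R.~Savani.
Linear complementarity algorithms for infinite games.
In \emph{SOFSEM}, 2010. arXiv:0909.5653.

\bibitem[Fri11]{Fri11}
O.~Friedmann.
An exponential lower bound for the latest deterministic strategy iteration algorithms.
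\emph{Logical Methods in Computer Science}, 7(3), 2011.

\bibitem[HMZ13]{HMZ13}
T.~D.~Hansen, P.~B.~Miltersen, and U.~Zwick.
Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor.
\emph{Journal of the ACM}, 60(1), 2013.

\bibitem[LS24]{LS24}
B.~Loff and M.~Skomra.
Smoothed analysis of deterministic discounted and mean-payoff games.
In \emph{ICALP}, LIPIcs 297, 147:1--147:16, 2024.

\bibitem[LS26]{LS26}
B.~Loff and M.~Skomra.
Smoothed analysis of policy iteration and value iteration for deterministic discounted and mean-payoff games played on any graph.
arXiv:2610.22149, 2026.

\bibitem[Man97]{Man97}
O.~L.~Mangasarian.
Solution of general linear complementarity problems via nondifferentiable concave minimization.
\emph{Acta Mathematica Vietnamica}, 22(1), 1997.

\bibitem[McD89]{McD89}
C.~McDiarmid.
On the method of bounded differences.
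In \emph{Surveys in Combinatorics}. Cambridge University Press, 1989.

\bibitem[vDLM24]{vDLM24}
T.~van Dijk, G.~Loho, and M.~T.~Maat.
The worst-case complexity of symmetric strategy improvement.
In \emph{CSL}, 2024. arXiv:2309.02223.

\bibitem[ZP96]{ZP96}
U.~Zwick and M.~Paterson.
The complexity of mean payoff games on graphs.
\emph{Theoretical Computer Science}, 158:343--359, 1996.

\bibitem[ZY26]{ZY26}
H.~Zhong and Y.~Ye.
Policy iteration is not polynomial for deterministic Markov decision processes: The price of algorithmic anarchy.
arXiv:2609.40147, 2026.

\end{thebibliography}
\end{document}
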